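\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\i{\mathrm i}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\tG{\widetilde\Gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimating long memory in panels of interacting AR(1) series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a panel of $N$ series of length $T$ which are unknown linear combinations of $N$ independent Gaussian AR(1) processes, that is, a time-reversible vector autoregression. The mixing matrix is only assumed to be invertible. Long memory is governed by the tail index $\beta$ of the autoregressive eigenvalues at the unit root. We show that the threshold for inference on $\beta$ is $T=N$. If $\limsup T/N<1$, no estimator is consistent. At $T=N$ an explicit estimator is consistent, and for $\beta<1+\nu$, where $\nu$ is the second-order tail parameter, it attains the rate which would be optimal if the eigenvalues were observed. We prove its asymptotic normality and find the minimax rate, up to logarithms, for all $T\le N$. These results follow from a general theorem: sums of an analytic function over the eigenvalues can be estimated with error $N^{1/3}+N-T$, up to logarithms, and this order is optimal. The estimator is computed from the null space of the data matrix.
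\end{abstract}

\section{Introduction}

A standard explanation of long memory in economic data, due to Granger (1980), is that the economy has many short-memory components, a few of which are very persistent. In the simplest version the components are stationary random-coefficient AR(1) processes
\begin{equation}\label{rcar}
Y_i(t)=a_iY_i(t-1)+\xi_i(t),\qquad t\in\Z,\quad i=1,\dots,N,
\end{equation}
whose i.i.d.\ coefficients $a_i\in(0,1)$ satisfy $\P(1-a_i\le u)\sim\kappa u^\beta$ as $u\to0$, with $\beta>1$. The autocovariance $\E\, a_i^t/(1-a_i^2)$ then decays like $t^{-(\beta-1)}$, so $\beta=2$ separates long from short memory.

Inference on the law of $a_i$ from panel data was studied by Robinson (1978), Beran et al.\ (2010) and Leipus et al.\ (2017). Leipus et al.\ (2020) constructed an asymptotically normal semiparametric estimator of $\beta$, and a test of $H_0:\beta\ge2$, by inserting sample autocorrelations into the estimator of Goldie and Smith (1987). For Granger's beta-type density with $\beta\in(1,2)$, their conditions require a length $T\gg N^{4/(\beta+2)}\gg N$.

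All these methods suppose that each observed series is one of the components \eqref{rcar}. Firms, sectors and prices, however, act on each other, and interaction is itself a source of long memory; see Schennach (2018) and Chevillon et al.\ (2018). The persistent components are then hidden modes of the whole system. We therefore assume that the data are
\begin{equation}\label{model}
X(t)=\mu+BY(t),\qquad t=1,\dots,T,
\end{equation}
where $Y=(Y_1,\dots,Y_N)^\top$, the $\xi_i(t)$ are i.i.d.\ standard normal, and $\mu\in\R^N$ and the invertible $N\times N$ matrix $B$ are unknown. Equivalently,
\[
X(t)-\mu=A(X(t-1)-\mu)+\zeta(t),\qquad A=B\operatorname{diag}(a_i)B^{-1},\qquad \zeta(t)\sim{\cal N}(0,\Sigma),\quad \Sigma=BB^\top .
\]
Diagonalizing $\Sigma^{-1/2}A\Sigma^{1/2}$ shows that \eqref{model} covers every nondegenerate Gaussian vector AR(1) process which has eigenvalues in $(0,1)$ and is time-reversible, i.e.\ satisfies $A\Sigma=\Sigma A^\top$. Given the parameters,
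\[
N^{-1}\tr\big(\Sigma^{-1}\operatorname{Cov}(X(t),X(0))\big)=N^{-1}\sum_{i=1}^N\frac{a_i^t}{1-a_i^2},\qquad t\ge0,
\]
so $\beta$ keeps its meaning. We assume neither sparsity nor any bound on the condition number of $B$.

The closest work is that of Liu et al.\ (2015) and Namdari et al.\ (2025) on linear processes with $N$ proportional to $T$. The latter paper estimates the eigenvalue distribution of the coefficient matrices. It assumes a common orthonormal eigenbasis, bounded innovation variances and uniformly short memory, and proves consistency when the distribution is supported on a known finite grid. Procedures that are invariant under all invertible $B$ arise in high-dimensional cointegration analysis (Onatski and Wang, 2018; Bykhovskaya and Gorin, 2022). They need $T>N$ and concern exact unit roots. We know of no earlier estimator of $\beta$, or rate for estimating the eigenvalue distribution, in model \eqref{model} with $T$ comparable to $N$.

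For $T\le N$ the least squares estimator of $A$ is not even defined. Nevertheless, our main result, Theorem~\ref{thm:main}, shows that $\sum_ih(a_i)$ can be estimated for analytic $h$ with error $N^{1/3}+N-T$, up to logarithms, and with a smaller error if $h$ is concentrated near the unit root. At $T=N$ this is well below the sampling fluctuation $N^{1/2}$ of the sum itself. Theorem~\ref{thm:trace} shows that both terms are necessary. We deduce a central limit theorem for an estimator of $\beta$ (Theorem~\ref{thm:clt}) and the minimax rate for $\beta$ (Theorem~\ref{thm:minimax}). For Granger's density and every $\beta\in(1,2)$, the conclusion is that $T=N$ observations of an unknown mixture give the same rate as direct observation of $a_1,\dots,a_N$. By contrast, $T=0.99N$ observations do not permit a consistent test for long memory (Corollary~\ref{cor:test}).

Section~\ref{sec2} treats sums over the eigenvalues, Section~\ref{sec3} treats the tail parameter, and Section~\ref{sec4} contains the proofs. Throughout, $T\le N$; from a longer panel one may use the first $N$ time points. The letters $C,c$ denote positive constants which can differ between occurrences and never depend on $N,T,\mu,B$. We put $u_i:=1-a_i$ and $L_N:=(\ln N)^{20}$.

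\section{Estimation of spectral sums from a mixed panel}\label{sec2}

In this section $a_i,\mu,B$ are non-random, and the only assumption is the following.

\medskip
\noindent{\bf (M)}\ \ $a_i\in(0,1)$ and $N^{-1}\sum_{i=1}^N(1-a_i)^{-q}\le C_0$, for some fixed $q>1$ and $C_0$.
\medskip

For $0<\delta\le\pi$, let ${\cal H}_\delta$ be the set of functions $h$ which are analytic in the unit disc, continuous on its closure, real on $(-1,1)$, and satisfy $|h(\e^{\i\lambda})|\le\min\{1,\delta/|\lambda|\}$ for $|\lambda|\le\pi$. We wish to estimate
\[
S(h):=\sum_{i=1}^Nh(a_i)=\tr h(A).
\]
For instance, $h(z)=z^k$ belongs to ${\cal H}_\pi$ and gives $\tr A^k$.

Choose an integer $M$ with
\begin{equation}\label{Mrange}
N-T+20\le M\le N/\ln^3N,
\end{equation}
and put $d:=T-1$, $n:=d-M$, $\lambda_j:=\pi j/T$. Keep only the first $n$ series and form the $n\times d$ matrix $\bX$ of their cosine transforms,
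\[
\bX_{kj}:=\sqrt{2/T}\,\sum_{t=1}^TX_k(t)\cos(\lambda_j(t-1/2)),\qquad 1\le k\le n,\quad 1\le j\le d .
\]
This matrix does not depend on $\mu$. Its null space has dimension $M$ a.s.; let $P$ be the orthogonal projector onto it. The estimator uses only the diagonal of $P$.

To motivate the definition, let $f_z(\lambda):=(1-z^2)/(1-2z\cos\lambda+z^2)$, which for real $z$ is the Poisson kernel. Proposition~\ref{prop:eq} below says roughly that the weights $P_{jj}/M$, placed at the points $\lambda_j$, have a density $p$ with respect to $\d\lambda/\pi$ such that
\begin{equation}\label{fixed}
\frac{T}{p(\lambda)}\approx\sum_{i=1}^N\frac{f_{a_i}(\lambda)}{F(a_i)},\qquad F(z):=\frac1\pi\int_0^\pi f_z(\lambda)p(\lambda)\,\d\lambda .
\end{equation}
If we integrate \eqref{fixed} against $\operatorname{Re}(hF)(\e^{\i\lambda})\,\d\lambda/\pi$, the Poisson formula cancels the denominators and leaves $S(h)$.

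Accordingly, let $\ell$ be the smallest number of the form $\pi2^{-k}$ which is at least $M\ln^2N/N$. Partition $(0,\pi]$ into the intervals $J=(0,\ell],(\ell,2\ell],(2\ell,4\ell],\dots,(\pi/2,\pi]$. Let ${\cal V}$ be the space of functions which are polynomials of degree at most $r:=\lceil\ln^2N\rceil$ on each $J$. Define $\widehat p\in{\cal V}$ by
\[
\frac1\pi\int_0^\pi b(\lambda)\widehat p(\lambda)\,\d\lambda=\frac1M\sum_{j=1}^dP_{jj}b(\lambda_j)\qquad\mbox{for all }b\in{\cal V}.
\]
Put $\widehat F(z):=\pi^{-1}\int_0^\pi f_z(\lambda)\widehat p(\lambda)\,\d\lambda$ for $|z|<1$, extend it to the circle by radial limits, and set
\begin{equation}\label{Shat}
\widehat S(h):=\frac T\pi\int_0^\pi\frac{\operatorname{Re}\,(h\widehat F)(\e^{\i\lambda})}{\max\{\widehat p(\lambda),1/\ln N\}}\,\d\lambda .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (M) and \eqref{Mrange}, and let $N\ge N_0(q,C_0)$. For every $\mu$ and every invertible $B$, with probability at least $1-1/\ln N$,
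\[
|\widehat S(h)-S(h)|\le L_N\big(\sqrt{N\delta/M}+M\big)\qquad\mbox{for all }\delta\in(0,\pi]\mbox{ and all }h\in{\cal H}_\delta .
\]
\end{theorem}

The first term is a fluctuation, which decreases as the null space grows. The second includes the cost of the discarded series. With
\begin{equation}\label{Mopt}
M=N-T+20+\lceil(N\delta)^{1/3}\rceil
\end{equation}
the error is $O(L_N((N\delta)^{1/3}+N-T+1))$. Apart from the logarithms, this cannot be improved even for $h(z)=z$.

\begin{theorem}\label{thm:trace}
There is $c>0$ such that for all large $N$, all $T\le N$ and every estimator $\widetilde S$,
\[
\sup\P\Big(|\widetilde S-\tr A|\ge c\big((N/\ln N)^{1/3}+N-T\big)\Big)\ge\frac14,
\]
where the supremum is over $a_i\in\{1/4,1/2\}$ and invertible $B$, with $\mu=0$.
\end{theorem}

\begin{remark}
Equation \eqref{fixed} is a formal limit, at the origin of the spectrum, of equations of Mar\v cenko--Pastur type such as those in Liu et al.\ (2015) and Namdari et al.\ (2025). We need it for a nearly square matrix, with relative error about $N^{-2/3}$, for unbounded spectral densities and uniformly in $B$. Null vectors of matrices with i.i.d.\ entries were studied by Nguyen and Vu (2018). Our approach is to approximate the density of the null space. It uses the scaling of Gurvits and Samorodnitsky (2002), an inequality of Gurvits (2006), and an induction adapted from Barvinok (2016). We then pass from an integration by parts identity to a deviation bound, in the spirit of Chatterjee (2007). The lower bounds use the Hunt--Stein argument and, for $\beta$, alternatives of the kind introduced by Hall and Welsh (1984).
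\end{remark}

\section{Estimation of the tail parameter for an interacting panel}\label{sec3}

The eigenvalues are now random.

\medskip
\noindent{\bf (G)}\ \ The $a_i\in(0,1)$ are i.i.d., and $|\P(1-a_i\le u)-\kappa u^\beta|\le C_1u^{\beta+\nu}$ for $0<u\le1$, where $\beta>1$, $\nu>0$, $C_1\ge2$ and $1/C_1\le\kappa\le C_1$.

\medskip
\noindent{\bf (B)}\ \ The vector $\mu$ and the invertible matrix $B$ may be random and may depend on $a=(a_1,\dots,a_N)$ in any way. The innovations $\xi_i(t)$ are independent of $(a,\mu,B)$.
\medskip

Condition (G) follows from the density condition of Leipus et al.\ (2020). It holds with $\nu=1$ in Granger's case, where $a_i^2$ has a beta distribution. Condition (B) leaves the eigenvectors unrestricted.

The indicator in the Goldie--Smith estimator is not analytic, so we use a smooth threshold. With $w:=\sqrt{(1-z)/\delta}$, put $h_\delta(z):=\e^{-w}$ and $h_\delta^*(z):=w\e^{-w}/2$. Take $M$ from \eqref{Mopt} and define
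\[
\widehat\beta_N:=\widehat S(h^*_\delta)/\widehat S(h_\delta),\qquad \chi_N:=L_N\big((N\delta)^{1/3}+N-T+1\big).
\]

\begin{theorem}\label{thm:clt}
Assume (G) and (B), and let $\delta=\delta_N\to0$.

(i) We have
\begin{equation}\label{rate}
\widehat\beta_N-\beta=O_p\Big(\delta^\nu+\frac1{\sqrt{N\delta^\beta}}+\frac{\chi_N}{N\delta^\beta}\Big),
\end{equation}
provided the expression in brackets tends to zero. The law of $a_i$ may vary with $N$ if $\nu,C_1$ are fixed and $\beta$ stays in a compact subset of $(1,\infty)$.

(ii) If the law of $a_i$ is fixed, $N\delta^{\beta+2\nu}\to0$ and $\chi_N=o(\sqrt{N\delta^\beta})$, then
\[
\sqrt{N\delta^\beta}\,(\widehat\beta_N-\beta)\to_d{\cal N}\Big(0,\frac{\sigma^2(\beta)}{\kappa\Gamma(2\beta+1)}\Big),\qquad
|\widehat S(h_\delta)|^{1/2}(\widehat\beta_N-\beta)\to_d{\cal N}(0,\sigma^2(\beta)),
\]
where $\sigma^2(\beta):=4^{-\beta}\beta(2\beta+1)/8$.
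\end{theorem}

\begin{remark}
For $T=N$ and $\delta=N^{-\rm b}$, the conditions in (ii) reduce to $1/(\beta+2\nu)<{\rm b}<1/(3\beta-2)$. This interval is nonempty exactly when $\beta<1+\nu$. Its left endpoint, which determines the best rate, is the same as for observed $a_i$. For $\nu=1$ all $\beta\in(1,2)$ are covered.
\end{remark}

Fix $1<\beta_0<\beta_1$, $\nu$ and $C_1$. Let ${\cal P}$ be the class of models satisfying (G) and (B) with $\beta\in[\beta_0,\beta_1]$, and put
\[
\delta_N(x,y):=\max\Big\{N^{-\frac1{\beta_1+2\nu}},\ \Big(\frac{x^3}{N^2}\Big)^{\frac1{3\beta_1+3\nu-1}},\ \Big(\frac{y(N-T)}N\Big)^{\frac1{\beta_1+\nu}}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
(i) If $\delta:=\delta_N(L_N,L_N)\to0$, then $\widehat\beta_N-\beta=O_p(\delta^\nu)$ uniformly over ${\cal P}$.

(ii) There is $c>0$ such that for all large $N$, all $T\le N$ and every estimator $\widetilde\beta$,
\[
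\sup_{\cal P}\P\Big(|\widetilde\beta-\beta|\ge c\,\delta_N\big((\ln N)^{-1/3},1\big)^\nu\Big)\ge\frac14 .
\]
\end{theorem}

Up to logarithms in the last two terms, the minimax rate is therefore
\[
N^{-\nu/(\beta_1+2\nu)}+N^{-2\nu/(3\beta_1+3\nu-1)}+(1-T/N)^{\nu/(\beta_1+\nu)} .
\]
The first term is a lower bound even when the $a_i$ are observed. Hence for $\beta_1<1+\nu$ it is the exact minimax rate, with no logarithm, for $T=N$ and for all longer panels.

\begin{corollary}\label{cor:test}
(i) If $N-T=o(N/L_N)$, there is a sequence $\delta_N$ for which $\widehat\beta_N\to_p\beta$ under (G) and (B), whatever $\beta>1$ and $\nu>0$.

(ii) If $\limsup T/N<1$, there are two fixed laws satisfying (G), one with $\beta=2$ and one with $\beta<2$, and mixing matrices satisfying (B), such that the total variation distance between the two laws of the panel tends to zero.
\end{corollary}

To test $H_0:\beta\ge2$ against $H_1:\beta<2$, put $Z_N:=|\widehat S(h_\delta)|^{1/2}(\widehat\beta_N-2)/\sigma(2)$. Under the conditions of Theorem~\ref{thm:clt}(ii), $Z_N$ is asymptotically standard normal if $\beta=2$, tends to $+\infty$ if $\beta>2$, and tends to $-\infty$ if $\beta<2$. At $\beta=2$ those conditions need $\nu>1$. For arbitrary $\nu>0$ and $T=N$, one can take $\delta=\exp(-\sqrt{\ln N})$ and reject when $\widehat\beta_N<2-1/\ln N$. By \eqref{rate}, the error probability of this test tends to zero for every $\beta>1$.

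\begin{remark}
Gaussianity and reversibility are both used in the proofs. In particular, our results do not contain those of Leipus et al.\ (2020), who allow non-Gaussian innovations and a common shock when $A$ is diagonal. We do not determine the minimax rate when $T>N$ and $\beta_1\ge1+\nu$. The exponent in $L_N$ has not been optimized, and finite-sample performance is not studied here.
\end{remark}

\section{Proofs}\label{sec4}

{\it Notation.} The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For a $k\times k$ matrix $\Xi$ with singular values $s_j$, put $\Psi(\Xi):=\sum_j\min\{s_j^2,s_j\}$. Then
\[
\Psi(\Xi)\le\|\Xi\|_1\le\sqrt{k\Psi(\Xi)}+\Psi(\Xi),\qquad \Psi(\Xi+\Xi')\le C(\Psi(\Xi)+\Psi(\Xi')),
\]
the last by Weyl's inequality $s_{2j-1}(\Xi+\Xi')\le s_j(\Xi)+s_j(\Xi')$.

\medskip
Theorem~\ref{thm:main} rests on four propositions. The first concerns Gaussian determinants. For a $k$-tuple $R=(R_1,\dots,R_k)$ of positive definite $k\times k$ matrices, define
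\[
\cp R:=\inf_{\rho\succ0}\frac{\prod_i\tr(\rho R_i)}{\det\rho}.
\]
The infimum is attained at a solution of
\begin{equation}\label{scaling}
\rho^{-1}=\sum_i\frac{R_i}{\tr(\rho R_i)},\qquad\tr\rho=k.
\end{equation}
Conversely, every solution is a minimizer. Indeed, the matrices $R_i^*:=\rho^{1/2}R_i\rho^{1/2}/\tr(\rho R_i)$ have unit trace and sum to $I$, so Jensen's inequality gives $\sum_i\ln\tr(\rho'R_i^*)\ge\sum_i\tr(R_i^*\ln\rho')=\ln\det\rho'$ for every $\rho'\succ0$.

\begin{proposition}\label{prop:det}
Let $k\ge2$, and suppose that for some $\Lambda\ge1$ and some index set ${\cal S}$,
\[
\Lambda^{-1}I\preceq R_i\preceq\Lambda I\ \ (i\notin{\cal S}),\qquad \tr R_i\ge k/4\ \ (i\in{\cal S}),\qquad\sum_{i\in{\cal S}}\|R_i\|\le k/32 .
\]
Then every solution of \eqref{scaling} satisfies $(2\Lambda^2)^{-1}I\preceq\rho\preceq2\Lambda^2I$. If $Z_i\sim{\cal N}(0,R_i)$ are independent, then for $p\ge2$,
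\[
0\le\frac2p\ln\E|\det(Z_1,\dots,Z_k)|^p-\ln\cp R+k\le C(\Lambda)\,p\ln k .
\]
\end{proposition}

\begin{proof}
The ratio $\E|\det|^p/(\cp R)^{p/2}$ is unchanged by a common invertible linear map and by rescaling individual vectors. Also, $\E\det^2$ is the mixed discriminant $\partial^k\det(\sum_it_iR_i)/\partial t_1\cdots\partial t_k$. Gurvits (2006) proved that this is at least $k!/k^k\ge\e^{-k}$ for positive semidefinite matrices of unit trace which sum to $I$. Applied to the $R^*_i$, this gives the lower bound for $p=2$, and hence for $p\ge2$.

For the upper bound, list ${\cal S}$ first, in decreasing order of $\|R_i\|$. Note that $|{\cal S}|\le k/8$. Let $U$ be any subspace of codimension $j<k$, and let $\rho$ solve \eqref{scaling} in dimension $k-j$ for the compressions $R_i|_U$, $i>j$. At least half of these indices lie outside ${\cal S}$, so their total contribution to $\rho^{-1}$ lies between $I/(2\Lambda^2)$ and $\Lambda^2I$. For $i\in{\cal S}$ with $i>j$, the ordering gives $j\|R_i\|\le k/32$, whence $\tr R_i|_U\ge k/8$. Therefore
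\[
\|\rho^{-1}\|\le\Lambda^2+\frac{8\|\rho^{-1}\|}k\sum_{i\in{\cal S}}\|R_i\|\le\Lambda^2+\frac{\|\rho^{-1}\|}4 .
\]
This proves the bounds on $\rho$ for every $j$ and $U$. It follows that the first scaled matrix satisfies $\|R^*_{j+1}\|\le\alpha_j$, where $\alpha_j:=C\|R_{j+1}\|/k$ if $j+1\in{\cal S}$ and $\alpha_j:=C/(k-j)$ otherwise. Thus $\sum_j\alpha_j\le C\ln k$.

Let $\theta_j$ be the supremum over $U$ of $\E|\det|^p/(\e^{-(k-j)}\cp)^{p/2}$, computed for the projections of $Z_{j+1},\dots,Z_k$ onto $U$, and let $\theta_k:=1$. Pass to the scaled vectors $Z_i^*\sim{\cal N}(0,R_i^*)$, whose capacity is 1. Condition on $Z^*_{j+1}=|Z^*_{j+1}|v$. The absolute determinant is $|Z^*_{j+1}|$ times that of the other vectors projected onto $v^\perp$. By invariance, the ratio for these projected vectors is at most $\theta_{j+1}$. Taking $\rho=I$ shows that their capacity is at most
\[
\prod_{i>j+1}(1-v^\top R^*_iv)\le\exp(-1+v^\top R^*_{j+1}v)\le\e^{-1+\alpha_j}.
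\]
Since $\E|Z^*_{j+1}|\le1$, Gaussian concentration gives $\E|Z^*_{j+1}|^p\le\E\e^{p(|Z^*_{j+1}|-1)}\le\e^{p^2\alpha_j/2}$. Hence $\theta_j\le\e^{p^2\alpha_j}\theta_{j+1}$, and the upper bound follows.
\end{proof}

The next two propositions are stated in a general setting. Let $d$ be large and
\[
n=d-M,\qquad 2\le M\le d/\ln d,\qquad n\le N\le d+M .
\]
Let $\bY$ be an $N\times d$ matrix with independent rows $y_i\sim{\cal N}(0,\Gamma_i)$, let $B_0$ be a non-random $n\times N$ matrix of rank $n$, and let $\bX=B_0\bY$. Let the $d\times M$ matrix $V$ be an orthonormal basis of the null space of $\bX$, and let $P=VV^\top$.

\medskip
\noindent{\bf (H)}\ \ For all $i$, $|\tr\Gamma_i-d|\le d/4$ and $\Gamma_i\succeq I/d$. There is a set ${\cal S}$ such that $\Lambda^{-1}I\preceq\Gamma_i\preceq\Lambda I$ for $i\notin{\cal S}$, and $\sum_{i\in{\cal S}}\|\Gamma_i\|\le d/200$.
\medskip

Let (H$'$) be the weaker condition with $d/2$, $2\Lambda$, $d/100$ in place of $d/4$, $\Lambda$, $d/200$. Let $\Gamma^\circ$ be the $d$-tuple obtained from $(\Gamma_1,\dots,\Gamma_N)$ by deleting the last $N-d$ entries or by appending $d-N$ identity matrices. Constants may depend on $\Lambda$.

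\begin{proposition}\label{prop:density}
Assume (H$'$), and put $K_i:=V^\top\Gamma_iV$ and $g_i:=K_i^{-1/2}V^\top y_i$. The null space has a density $\varpi$ with respect to the invariant probability measure on the Grassmannian. Uniformly in $V$,
\begin{equation}\label{density}
\ln\varpi(V)=c_{d,M}+\frac M2\ln\cp\Gamma^\circ-\frac12\sum_{i=1}^N\ln\det K_i+O(M^2\ln d),
\end{equation}
where $c_{d,M}$ depends only on $d$ and $M$. Moreover,
\begin{equation}\label{gsum}
\E\sum_i|g_i|^2\le CM^2\ln d .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $B_0$ has orthonormal rows. For non-random $V$, let $V_\perp$ be an orthonormal basis of its complement, and let $\phi_V$ be the density of $\bX V$ at zero. The linear Blaschke--Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) decomposes Lebesgue measure on $n\times d$ matrices $x$ as a constant times $|\det xV_\perp|^M\,\d(xV_\perp)\,\d V$, where $V$ is the null space of $x$. Thus, for $\varphi\ge0$,
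\begin{equation}\label{BP}
\E\varphi(\bY)=c'_{d,M}\int\phi_V\,\E\big[\varphi(\bY)\,|\det\bX V_\perp|^M\,\big|\,\bX V=0\big]\,\d V .
\end{equation}
Fix $V$. The covariance of $\bX V$ is the compression of $\bigoplus_iK_i$ to a subspace of codimension $(N-n)M\le2M^2$. The eigenvalues of the $K_i$ lie in $[1/d,2d]$, so interlacing gives
\begin{equation}\label{phiV}
\ln\phi_V=-\frac{nM}2\ln2\pi-\frac12\sum_i\ln\det K_i+O(M^2\ln d).
\end{equation}

Write $V_\perp^\top y_i=D_ig_i+Z_i$, where $D_i$ is non-random and $Z_i$ is independent of $g_i$, with covariance $(V_\perp^\top\Gamma_i^{-1}V_\perp)^{-1}$. Let $(R_i)$ be the covariances either of the $Z_i$ or of the $V_\perp^\top y_i$. We claim that any $n$ of the corresponding vectors satisfy
\begin{equation}\label{minor}
\frac2p\ln\E|\det|^p=\ln\cp\Gamma^\circ-d+O(M\ln d),\qquad 2\le p\le4M .
\end{equation}
In both cases the spectrum of $R_i$ lies between the extreme eigenvalues of $\Gamma_i$, we have $\tr R_i\ge\tr\Gamma_i-2M\|\Gamma_i\|$, and $\Gamma_i-V_\perp R_iV_\perp^\top$ has rank at most $3M$. At most $M$ indices $i\in{\cal S}$ have $\|\Gamma_i\|>d/(100M)$. For these, replace $R_i$ by $I$. Since $|\det|^p$ is convex in each row, its expectation is monotone in each covariance. So the replacement changes the left side of \eqref{minor} by $O(M\ln d)$.

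Proposition~\ref{prop:det} now applies to the resulting $n$-tuple, as well as to $\Gamma^\circ$. Both capacities may therefore be computed over $d\times d$ matrices with $cI\preceq\rho\preceq CI$, using $V_\perp^\top\rho V_\perp$ for the $n$-tuple. For such $\rho$, the two log-determinants differ by $O(M)$. For an unreplaced index common to both tuples, the logarithms of the two traces differ by $O(M\|\Gamma_i\|/d)$, and these errors sum to $O(M)$. The other $O(M)$ traces are of order $d$. Hence the log-capacities differ by $O(M\ln d)$, which proves \eqref{minor}.

Let $G(g):=\E[|\det\bX V_\perp|^M\mid(g_i)=g]$ and $G_0:=(\e^{-d}\cp\Gamma^\circ)^{M/2}$. We show that
\begin{equation}\label{Gbounds}
d^{-CM^2}G_0\le G(g)\le d^{CM^2}G_0\,\e^{|g|^2/6}.
\end{equation}
By the Cauchy--Binet formula, $\det\bX V_\perp=\sum_{\cal J}b_{\cal J}\det(D_ig_i+Z_i)_{i\in{\cal J}}$. Here ${\cal J}$ runs over at most $N^{2M}$ sets of size $n$, and $\sum b_{\cal J}^2=1$. The terms $\det(Z_i)_{i\in{\cal J}}$ are orthogonal in $L^2$ to each other and to all terms of lower degree in $Z$. So \eqref{minor} with $p=2$ and Jensen's inequality give the lower bound. For the upper bound, let $g'$ be standard normal in $\R^{NM}$. Since $G$ is convex in each $g_i$, Jensen's and H\"older's inequalities give
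\[
G(g)\le\E G(g+g')=\E\big[G(g')\e^{g^\top g'-|g|^2/2}\big]\le\big(\E|\det\bX V_\perp|^{4M}\big)^{1/4}\e^{|g|^2/6}.
\]
Now apply Minkowski's inequality to the Cauchy--Binet sum and use \eqref{minor} with $p=4M$.

Given $\bX V=0$, the vector $g$ is standard normal on a subspace of dimension at most $2M^2$, so $\E[\e^{|g|^2/3}\mid\bX V=0]\le3^{M^2}$. Together with \eqref{BP}, \eqref{phiV} and \eqref{Gbounds}, this gives \eqref{density}. Comparing \eqref{BP} for $\varphi=\e^{|g|^2/6}$ and for $\varphi=1$ gives $\E\e^{|g|^2/6}\le d^{CM^2}$ for the random null space. This implies \eqref{gsum}.
\end{proof}

We deduce that every fixed quadratic form is nearly scalar on the null space. Let $\rho$ solve \eqref{scaling} for $\Gamma^\circ$, and write $\langle Q\rangle:=\tr(\rho Q)/d$. For $Q\succeq0$, Proposition~\ref{prop:det} shows that $\langle Q\rangle$ lies between $c\tr Q/d$ and $C\tr Q/d$. Below, `w.h.p.' means with probability $1-O(d^{-20})$.

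\begin{proposition}\label{prop:iso}
Assume (H). Let $Q\succeq0$ be non-random, with $\tr Q\le7d$, and put $b:=\max\{1,\|Q\|\}$. Then w.h.p.
\begin{equation}\label{iso}
\Psi(V^\top QV-\langle Q\rangle I)\le CM^2b\ln d/d .
\end{equation}
For any non-random $Q\succeq0$, w.h.p.
\begin{equation}\label{deloc}
\tr(QP)\le C(M\tr Q+M^2\|Q\|\ln d)/d .
\end{equation}
\end{proposition}

\begin{proof}
We perturb the covariances without changing the capacity. Let ${\cal B}:=\{i\le\min\{N,d\}:i\notin{\cal S}\}$, so that $|{\cal B}|\ge d/2$. For a small constant $\epsilon$, put $k:=\lceil\epsilon d/b\rceil$. Let $t_i:=\epsilon$ on a $k$-subset of ${\cal B}$, let $t_i:=-\epsilon k/(|{\cal B}|-k)$ on the rest of ${\cal B}$, and let $t_i:=0$ elsewhere. Put
\[
Q_0:=Q-\langle Q\rangle I,\qquad\Gamma_i':=\Gamma_i+t_i\langle\Gamma_i\rangle Q_0 .
\]
We have $-CI\preceq Q_0\preceq bI$, $|\tr Q_0|\le Cd$ and $kb\le8d$. On the $k$-subset, $\Gamma'_i\succeq(\Lambda^{-1}-C\epsilon)I$ and the norms $\|\Gamma'_i\|$ sum to at most $C\epsilon d+\Lambda$. Off it, $\|\Gamma_i'-\Gamma_i\|\le C\epsilon$. So for small $\epsilon$ the $\Gamma_i'$ satisfy (H$'$), with the $k$-subset added to ${\cal S}$.

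Since $\langle Q_0\rangle=0$ and $\sum t_i=0$, the same $\rho$ solves \eqref{scaling} for the new tuple, and the capacity is unchanged. The ratio of the new density to the old one has expectation 1. Hence \eqref{density} gives
\[
\E\exp\Big(-\frac12\sum_{i\in{\cal B}}\ln\det(I+t_i\Xi_i)\Big)\le d^{CM^2},\qquad \Xi_i:=\langle\Gamma_i\rangle K_i^{-1/2}V^\top Q_0VK_i^{-1/2}.
\]
Average over all $k$-subsets, and move the average into the exponent by Jensen's inequality. Each $t_i$ has mean zero and equals $\epsilon$ with probability $k/|{\cal B}|$. Moreover, $x-\ln(1+x)\ge c\min\{x^2,|x|\}$ for $x>-1$, and for $i\in{\cal B}$ the singular values of $\Xi_i$ are comparable to those of $V^\top Q_0V$. Therefore $\E\exp(ck\Psi(V^\top Q_0V))\le d^{CM^2}$, and Markov's inequality gives \eqref{iso}.

For \eqref{deloc}, rescale so that $\tr Q=d$ and use $\tr(QP)\le CM+2\Psi(V^\top Q_0V)$.
\end{proof}

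We return to Section~\ref{sec2}. There $\bX=B_0\bY$, where $y_i$ is the cosine transform of $(1-a_i^2)^{1/2}Y_i$, and $B_0$ consists of the first $n$ rows of $B$ with rescaled columns. We check (H).

Let $u=1-a$. The matrix $\Omega:=(a^{|s-t|})_{s,t\le T}$ has spectrum in $[u/2,2/u]$, and
\[
(1-a^2)x^\top\Omega^{-1}x=u^2|x|^2+a|\nabla x|^2+au(x_1^2+x_T^2),\qquad|\nabla x|^2:=\sum_{t<T}(x_{t+1}-x_t)^2 .
\]
The form $u^2|x|^2+a|\nabla x|^2$ is diagonal in the cosine basis, with eigenvalues $(1-a^2)/f_a(\lambda_j)$, $0\le j<T$. The remaining term has rank two. If $uT\ge1$, it is at most four times that form, because $x_1^2$ and $x_T^2$ are at most $|x|^2/T+2|x||\nabla x|$. By (M), $u_i\ge(C_0N)^{-1/q}\gg1/T$. So, with $\tG_i:=\operatorname{diag}(f_{a_i}(\lambda_j))_{1\le j\le d}$,
\begin{equation}\label{AR}
\tG_i/5\preceq\Gamma_i\preceq\tG_i,\qquad\operatorname{rank}(\tG_i-\Gamma_i)\le2,\qquad T-2/u_i\le\tr\Gamma_i\le T .
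\end{equation}
Take ${\cal S}=\{i:u_i<2/\Lambda\}$. Then $\sum_{\cal S}\|\Gamma_i\|\le2(2/\Lambda)^{q-1}C_0N$, so (H) holds for a large constant $\Lambda$. It also holds for the full $T\times T$ matrices $\Omega$, with $d=T$.

Put
\[
x_i:=\frac{M\ln d}{d\,u_i},\qquad F_i:=\frac{\tr(\tG_iP)}M,\qquad{\cal A}:=\{i:u_i\ge\ell\}.
\]
Since $\sum_i1/u_i\le CN$, we have
\begin{equation}\label{counts}
\sum_ix_i\le CM\ln d,\qquad N-|{\cal A}|\le CM\ln^2N .
\end{equation}
By \eqref{iso}, $|F_i-\langle\tG_i\rangle|\le C(\sqrt{x_i}+x_i)$ w.h.p. For $i\in{\cal A}$ we have $x_i\le C/\ln N$, so $c\le F_i\le C$ w.h.p.

The next proposition is the precise form of \eqref{fixed}.

\begin{proposition}\label{prop:eq}
Assume (M) and \eqref{Mrange}. For every non-random diagonal $Q$ with $0\preceq Q\preceq I$,
\[
\Phi:=\sum_{i\in{\cal A}}\frac{\tr(Q\tG_iP)}{\tr(\tG_iP)}-\tr Q\qquad\mbox{satisfies}\qquad\E|\Phi|\le C\big(\sqrt{\tr Q/M}+M\ln^3N\big).
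\]
\end{proposition}

\begin{proof}
Since $\Phi$ is a bounded continuous function of $P$, we may assume by approximation that $B_0$ has no zero column.

\smallskip
{\it Step 1: leaving out one component.} Fix $i$. After row operations on $B_0$, the first $n-1$ rows of $\bX$ do not involve $y_i$, and the last row is $y_i+y'$, where $y'$ is a combination of the other $y_j$. Let $W$ be an orthonormal basis of the null space of the first $n-1$ rows. Proposition~\ref{prop:iso} applies to $W$, with $N-1$ and $M+1$ in place of $N$ and $M$. Put
\[
K:=W^\top\Gamma_iW,\qquad g:=K^{-1/2}W^\top y_i,\qquad m:=K^{-1/2}W^\top y',\qquad z:=g+m,
\]
\[
\Theta:=I-zz^\top/|z|^2,\qquad H:=K^{-1/2}W^\top Q\Gamma_iWK^{-1/2}.
\]
Let $\E_i$ and $\P_i$ be conditional on $(y_j)_{j\ne i}$. Then $g$ is standard normal in $\R^{M+1}$ under $\P_i$. The null space of $\bX$ is the range of $WK^{-1/2}\Theta$, and $|\Theta g|=|g_i|$ in the notation of \eqref{gsum}.

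The vector $\widetilde y_i:=WK^{1/2}z/(z^\top Kz)$ is orthogonal to $V$, and $\bX\widetilde y_i$ is the $i$th column of $B_0$. These two properties determine $\widetilde y_i$ and are preserved by row operations. Hence
\begin{equation}\label{dual}
\sum_i\widetilde y_iy_i^\top=I-P .
\end{equation}

\smallskip
{\it Step 2: matrix bounds.} Write $K=\langle\Gamma_i\rangle(I+\Delta)$ and $H=\eta I+H_0$, where $\eta:=\langle Q\tG_i\rangle/\langle\Gamma_i\rangle$ and $\langle\cdot\rangle$ refers to the model defining $W$. Since $Q$ commutes with $\tG_i$, \eqref{AR} gives $\|H\|\le\|\Gamma_i^{-1/2}Q\Gamma_i^{1/2}\|\le C$ and $|\eta|\le C$. We claim that w.h.p.
\begin{equation}\label{matrix}
\Psi(\Delta)+\|W^\top(\tG_i-\Gamma_i)W\|_1+\|W^\top Q(\tG_i-\Gamma_i)W\|_1+\|H_0\|_2^2+\|\Delta H_0\|_1\le CMx_i .
\end{equation}
The first term is bounded by \eqref{iso}. The matrix $\tG_i-\Gamma_i$ is a sum of two matrices $vv^\top$ with $|v|^2\le2/u_i$. Applying \eqref{deloc} to $vv^\top$ and $Qvv^\top Q$ bounds the next two terms.

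These bounds and \eqref{iso} for $Q\tG_i$ show that $\Xi:=K^{1/2}H_0K^{1/2}$ has $\Psi(\Xi)\le CMx_i$. Let $\Pi$ project onto the eigenvectors of $\Delta$ with eigenvalues above $-1/2$. Then $\operatorname{rank}(I-\Pi)\le4\Psi(\Delta)$, so $\|H_0-\Pi H_0\Pi\|_2^2\le CMx_i$. Also $s_j(\Pi H_0\Pi)\le C\min\{1,s_j(\Xi)\}$, so $\|\Pi H_0\Pi\|_2^2\le CMx_i$. Finally, splitting the eigenvalues of $\Delta$ at modulus 1 gives $\|\Delta H_0\|_1\le\Psi(\Delta)^{1/2}\|H_0\|_2+\Psi(\Delta)\|H_0\|$. This proves \eqref{matrix}.

The same bounds hold for the matrices $\Delta^V,H^V,H_0^V$ built from $V$ instead of $W$.

\smallskip
{\it Step 3: integration by parts.} Let $\varphi$ be a smooth function of the null space, with $|\varphi|\le1$. Let ${\cal L}\varphi$ be its derivative at $t=0$ along $V\mapsto\e^{-tQ}V$. This motion is induced by $y_i\mapsto\e^{tQ}y_i$ for all $i$. Differentiate the Gaussian density, and then condition the $i$th term on $(y_j)_{j\ne i}$ and $g$. This gives
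\[
\E{\cal L}\varphi=\sum_i\E\big[\varphi\,(y_i^\top\Gamma_i^{-1}Qy_i-\tr Q)\big]=\sum_i\E\big[\varphi\,(g^\top Hg-\tr H)\big],
\]
where $g$ and $H$ depend on $i$. As a function of $z$, $\varphi$ is homogeneous of degree zero, so $\nabla\varphi=\Theta\nabla\varphi$. Two Gaussian integrations by parts, in which the singularities $O(1/|z|)$ are integrable, give
\[
\E_i\big[\varphi\,(g^\top Hg-\tr H)\big]=\E_i\big[\nabla\varphi^\top\Theta Hg\big]
=\E_i\Big[\varphi\Big(g^\top\Theta Hg-\tr(\Theta H)+M\frac{z^\top Hg}{|z|^2}\Big)\Big].
\]
Here $\tr(\Theta H)=\tr H^V$. By \eqref{dual} and the same conditioning,
\[
\E[\varphi\tr(Q(I-P))]=\sum_i\E[\varphi\,\widetilde y_i^\top Qy_i]=\sum_i\E\Big[\varphi\,\frac{z^\top KHg}{z^\top Kz}\Big].
\]
Combine these identities, using \eqref{counts} and $\tr(QP)\le M$, to get
\begin{equation}\label{stein}
|\E{\cal L}\varphi+M\E\varphi\Phi|\le\sum_i\E\big(|e_{1i}|+M|e_{2i}|+M|e_{3i}|\big)+CM^2\ln^2N,
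\end{equation}
where
\[
e_{1i}:=g^\top\Theta Hg,\qquad e_{2i}:=\frac{\tr(Q\tG_iP)}{\tr(\tG_iP)}-\frac{\tr H^V}M,\qquad e_{3i}:=\frac{z^\top Hg}{|z|^2}-\frac{z^\top KHg}{z^\top Kz}.
\]

\smallskip
{\it Step 4: the first two errors.} We have $|e_{1i}|\le C|\Theta g|^2+|H_0g|^2$. By \eqref{gsum}, \eqref{matrix} and \eqref{counts}, $\sum_i\E|e_{1i}|\le CM^2\ln d$.

The bound $|e_{2i}|\le C$ always holds. If $x_i\le c$, then w.h.p.\ replacing $\tG_i$ by $\Gamma_i$ changes $e_{2i}$ by $O(x_i)$. It turns $e_{2i}$ into
\[
\frac{\tr(\Delta^VH_0^V)-\tr\Delta^V\tr H_0^V/M}{M+\tr\Delta^V}=O(x_i).
\]
Thus $\sum_i\E|e_{2i}|\le CM\ln d$.

\smallskip
{\it Step 5: the third error.} First, we always have $\E_i|e_{3i}|\le C\ln^2d$. It suffices to bound the mean of $|K^{1/2}Hg|/|K^{1/2}z|$, since the other term is the case $K=I$. For this purpose normalize $\tr K=1$, so that $K\succeq d^{-4}I$. Anderson's inequality and the exponential Markov inequality give
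\[
\P_i(|K^{1/2}z|\le t)\le\sqrt\e\,\det(I+K/t^2)^{-1/2}\le\sqrt\e\,\min\{t,d^4t^2\}.
\]
So $|K^{1/2}z|^{-1}$ has $L^{1+1/\ln d}$ norm $O(\ln d)$. The $L^{1+\ln d}$ norm of $|K^{1/2}Hg|$ is $O(\sqrt{\ln d})$, and H\"older's inequality proves the assertion.

Next, put $\epsilon_i:=x_i+(|m|^2+m^\top Km)/M$. Suppose that \eqref{matrix} holds and that $\epsilon_i\le c$, with $c$ small. With $v:=Hg-\eta z=H_0g-\eta m$,
\[
e_{3i}=\frac{(z^\top v)(z^\top\Delta z)/|z|^2-z^\top\Delta v}{z^\top(I+\Delta)z}.
\]
Since $|\Delta|\preceq I+CK$, we have $m^\top|\Delta|m\le CM\epsilon_i$. We also have $|\Delta m|\le CM\epsilon_i$. Indeed, $|\Delta m|^2$ is at most $\Psi(\Delta)|m|^2$ if $\Psi(\Delta)\le1$, and at most $\Psi(\Delta)\,m^\top|\Delta|m$ otherwise. For any matrix $\Xi$, the $L^4$ norm of $g^\top\Xi g$ is at most $C\|\Xi\|_1$. Expanding $z=g+m$, we find that in $L^4(\P_i)$
\[
z^\top\Delta v=O(M\epsilon_i),\qquad z^\top v=O(M\sqrt{\epsilon_i}),\qquad z^\top\Delta z=O(M\sqrt{\epsilon_i}).
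\]
At least $M/2\ge10$ eigenvalues of $I+\Delta$ exceed $1/2$. By Anderson's inequality, $|z|^{-2}$ and $(z^\top(I+\Delta)z)^{-1}$ are therefore $O(1/M)$ in $L^4(\P_i)$. Hence $\E_i|e_{3i}|\le C\epsilon_i$.

It remains to sum $\min\{1,\epsilon_i\}$. If $g'$ is the component of $g$ orthogonal to $m$, then $|\Theta g|^2=|m|^2|g'|^2/|z|^2$. It follows that
\[
\min\{1,|m|^2/M\}\le C\,\E_i|\Theta g|^2/M .
\]
Next let $m_0:=K^{1/2}m$ and $z_0:=K^{1/2}z\sim{\cal N}(m_0,K)$. Then
\[
\E_i(1-\widetilde y_i^\top y_i)=\E_i\frac{m_0^\top z_0}{|z_0|^2}=\int_0^\infty m_0^\top(I+2tK)^{-1}m_0\ \E_i\e^{-t|z_0|^2}\,\d t\ge\frac{|m_0|^2}{3\e(\tr K+|m_0|^2)}.
\]
The last step restricts the integral to $t\le1/(\tr K+|m_0|^2)$ and uses Jensen's inequality. If \eqref{matrix} holds and $x_i\le1$, then $\tr K\le CM$, so the right side is at least $c\min\{1,m^\top Km/M\}$. By \eqref{dual}, $\sum_i(1-\widetilde y_i^\top y_i)=N-n\le2M$. Together with \eqref{gsum} and \eqref{counts}, this gives $\sum_i\E\min\{1,\epsilon_i\}\le CM\ln d$. Therefore $\sum_i\E|e_{3i}|\le CM\ln^3d$, and the right side of \eqref{stein} is at most $CM^2\ln^3N$.

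\smallskip
{\it Step 6: conclusion.} We have ${\cal L}P=2PQP-QP-PQ$. Also ${\cal L}\Phi=\tr(D\,{\cal L}P)$ for a diagonal matrix $D$ with $\|D\|\le\sum_{i\in{\cal A}}\|\tG_i\|/(MF_i)$. Hence $|{\cal L}\Phi|\le4\|D\|\tr(QP)$. This is always $O(N^3)$, and $\|D\|\le CN/M$ with probability $1-O(d^{-19})$. So \eqref{deloc} gives $\E|{\cal L}\Phi|\le C(\tr Q+M\ln d)$. Take $\varphi=\tanh(\Phi/t)$ in \eqref{stein}. Since $|\Phi|\le\varphi\Phi+t$,
\[
\E|\Phi|\le t+\frac{C(\tr Q+M\ln d)}{Mt}+CM\ln^3N .
\]
Choose $t=(\tr Q/M+\ln d)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
s(\lambda):=\frac1T\sum_{i\in{\cal A}}\frac{f_{a_i}(\lambda)}{F_i},\qquad {\cal E}(b):=\frac1M\sum_jP_{jj}b(\lambda_j)s(\lambda_j)-\frac1\pi\int_0^\pi b(\lambda)\,\d\lambda .
\]
For an interval $J$ of the partition, let ${\cal E}_J$ be the supremum of $|{\cal E}(b)|$ over polynomials $b$ on $J$ of degree at most $2r$ with $|b|\le1$, extended by zero. Such $b$ have Chebyshev coefficients bounded by 2. Apply Proposition~\ref{prop:eq} to the positive and negative parts of each Chebyshev polynomial on $J$. The Riemann sum error is $O(r/T)$, so
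\[
\E{\cal E}_J\le Cr\tau_J/N,\qquad\tau_J:=\sqrt{N|J|/M}+M\ln^3N .
\]
There are $O(\ln N)$ intervals. By Markov's inequality and Proposition~\ref{prop:iso}, with probability $1-O(\ln^{-2}N)$,
\[
{\cal E}_J\le r\tau_J\ln^3N/N,\qquad\frac1M\sum_{\lambda_j\in J}P_{jj}\le C|J|,\qquad c\le F_i\le C
\]
for all $J$ and all $i\in{\cal A}$. We work on this event, on which $c\le s\le C$ by (M).

The denominator $u^2+4a\sin^2(\lambda/2)$ of $f_a$ is comparable to $u^2+\lambda^2$. If $u\ge\ell$ and $\lambda\in J$, then $|J|\le\max\{u,\lambda\}$. Hence $|f_a(\lambda')/f_a(\lambda)-1|\le1/2$ for complex $\lambda'$ with $|\lambda'-\lambda|\le c|J|$, and the same holds for $s$. By Bernstein's theorem on polynomial approximation of analytic functions, $1/s$ and the $f_{a_i}$, $i\in{\cal A}$, are uniformly within $CN\e^{-cr}$ of elements of ${\cal V}$. This is smaller than any power of $1/N$.

For $\lambda\in J$, let $k_\lambda$ be the reproducing kernel of the polynomials of degree at most $r$ in $L^2(J,\d\lambda/\pi)$. Its Legendre expansion gives $|k_\lambda|\le Cr^2/|J|$. Since $\widehat p(\lambda)=M^{-1}\sum_jP_{jj}k_\lambda(\lambda_j)$, we have $\|\widehat p\|_\infty\le Cr^2$. Approximating $f_{a_i}$ in ${\cal V}$ then gives $\widehat F(a_i)=F_i+O(N^{-2})$ for $i\in{\cal A}$. Let $b\in{\cal V}$ approximate $1/s$. Then
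\[
\widehat p(\lambda)=\frac1M\sum_jP_{jj}(k_\lambda bs)(\lambda_j)+O(N^{-2})=\frac1{s(\lambda)}+{\cal E}(k_\lambda b)+O(N^{-2}).
\]
Consequently,
\begin{equation}\label{invp}
\sup_J\Big|\frac1{\max\{\widehat p,1/\ln N\}}-s\Big|\le C\ln N\,\sup_J|\widehat p-1/s|\le\frac{C\tau_J\ln^{10}N}{N|J|}.
\end{equation}

On the circle, the real part of $\widehat F$ is the even extension of $\widehat p$, and the imaginary part is its conjugate function. M.~Riesz's inequality $\|\widehat F\|_{L^p}\le Cp\|\widehat p\|_\infty$ with $p=\ln N$, followed by H\"older's inequality, gives $\int_J|\widehat F(\e^{\i\lambda})|\,\d\lambda\le C|J|\ln^5N$.

The function $h\widehat F$ belongs to the Hardy space $H^2$ and has real coefficients. By the Poisson formula and \eqref{counts},
\[
\frac T\pi\int_0^\pi\operatorname{Re}(h\widehat F)(\e^{\i\lambda})\,s(\lambda)\,\d\lambda=\sum_{i\in{\cal A}}h(a_i)\frac{\widehat F(a_i)}{F_i}=S(h)+O(M\ln^2N).
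\]
Subtract this from \eqref{Shat} and use \eqref{invp}. Summing over the dyadic intervals,
\[
|\widehat S(h)-S(h)|\le C\ln^{15}N\sum_J\tau_J\sup_{\lambda\in J}|h(\e^{\i\lambda})|+CM\ln^2N\le C\ln^{19}N\,\big(\sqrt{N\delta/M}+M\big).
\]
The event does not depend on $\delta$ or $h$, so the theorem follows.
\end{proof}

Both lower bounds use the next proposition. In it, $\bY$ and $\bY'$ are the $N\times T$ matrices $(Y_i(t))$ generated by coefficient vectors $a$ and $a'$, and $d_{\rm TV}$ is the total variation distance between laws.

\begin{proposition}\label{prop:two}
There are laws $\Pi_1,\Pi_2,\dots$ on the invertible $N\times N$ matrices with the following property. Let $a,a'$ differ only in their last $k$ coordinates, let $B_l\sim\Pi_l$ be independent of $\bY,\bY'$, and put $\theta:=\limsup_ld_{\rm TV}(B_l\bY,B_l\bY')$. Then $\theta=0$ if $k\le N-T+1$. If $a,a'$ satisfy (M) and $N$ is large, then for every $k$,
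\begin{equation}\label{TV}
\theta^2\le C\,\frac{k^2\ln N}N\sum_{i>N-k}\Big(\frac1{u_i}+\frac1{u_i'}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The group of invertible lower triangular matrices is solvable, hence amenable. It therefore carries laws $\Pi_l$ such that $d_{\rm TV}(B_lU,B_l)\to0$ for every $U$ in the group; see Bondar and Milnes (1981). Call the sequence of spans of the first $j$ rows of a matrix, $j=1,\dots,N$, its flag. If $\bY$ and $\bY'$ have the same flag, then a.s.\ $\bY'=U\bY$ for some $U$ in the group. Couple the flags optimally, condition on $\bY,\bY'$ and use dominated convergence. This shows that $\theta$ is at most the total variation distance between the flags.

If $k\le N-T+1$, the first $T-1$ rows have the same law under $a$ and $a'$, and all later spans equal $\R^T$. So $\theta=0$.

For \eqref{TV} it suffices to treat the flags with $T=N$, since they determine those for smaller $T$. We may assume that $k\ge1$ and that the right side is small. Let $N-k<i<N$, and let $V$ be an orthonormal basis of the null space of the first $i-1$ rows. Its dimension lies between 2 and $k$. The next element of the flag is determined by the direction of a ${\cal N}(0,V^\top\Omega_iV)$ vector under $a$, and of a ${\cal N}(0,V^\top\Omega'_iV)$ vector under $a'$, where $\Omega_i,\Omega'_i$ are the two correlation matrices.

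Under $a$, Proposition~\ref{prop:iso} with $B_0=I$ shows that w.h.p.\ both covariances, after division by scalars, have squared Frobenius distance from $I$ at most
\[
\epsilon_i:=Ck^2\ln N\,(1/u_i+1/u'_i)/N .
\]
Call such a past good. Given a good past, the Kullback--Leibler divergence between the two transitions is at most $C\epsilon_i$. Consider the auxiliary law of the flag which uses the transition of $a'$ after a good past and that of $a$ otherwise. By the chain rule and Pinsker's inequality, it is within $C(\sum\epsilon_i)^{1/2}$ of the law under $a$. Its distance from the law under $a'$ is at most its probability of meeting a bad past, which is at most $C(\sum\epsilon_i)^{1/2}+O(N^{-19})$. This proves \eqref{TV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let all $a_i=1/2$, and obtain $a'$ by changing the last $k$ entries to $1/4$, where $k:=\max\{N-T+1,\lfloor c(N/\ln N)^{1/3}\rfloor\}$. For small $c$ and large $l$, Proposition~\ref{prop:two} gives $d_{\rm TV}(B_l\bY,B_l\bY')\le1/3$. The two values of $\tr A$ differ by $k/4$. So under one of the two mixtures, any estimator errs by at least $k/8$ with probability at least $1/3$.
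\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Choose $1<q<q'<\inf\beta$. Then $\E u_i^{-q'}$ is bounded, so (M) holds with probability tending to 1 for some $C_0$. In the closed disc $\operatorname{Re}w\ge|w|/\sqrt2$, so $ch_\delta$ and $ch^*_\delta$ belong to ${\cal H}_\delta$. The hypotheses imply \eqref{Mrange}. Theorem~\ref{thm:main}, applied conditionally on $(a,\mu,B)$, gives
\begin{equation}\label{oracle}
\widehat S(h_\delta)=S(h_\delta)+O_p(\chi_N),\qquad\widehat S(h^*_\delta)=S(h^*_\delta)+O_p(\chi_N).
\end{equation}

By (G), the distribution function of $\sqrt{u_i/\delta}$ at any $w>0$ is $\kappa\delta^\beta w^{2\beta}+O(\delta^{\beta+\nu}w^{2\beta+2\nu})$. Put $m_\delta:=\kappa\Gamma(2\beta+1)\delta^\beta$. Integration by parts gives, with errors $O(\delta^{\beta+\nu})$,
\[
\E h_\delta(a_i)\approx m_\delta,\qquad\E h^*_\delta(a_i)\approx\beta m_\delta,
\]
\[
\E(h^*_\delta-\beta h_\delta)^2(a_i)\approx\kappa\delta^\beta\int_0^\infty(w/2-\beta)^2\e^{-2w}\,2\beta w^{2\beta-1}\,\d w=\sigma^2(\beta)m_\delta .
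\]
Also $\E h_\delta^2(a_i)=O(\delta^\beta)$. By Chebyshev's inequality and \eqref{oracle}, $\widehat S(h_\delta)/(Nm_\delta)\to_p1$ and
\[
\widehat\beta_N-\beta=\frac{\sum_i(h^*_\delta-\beta h_\delta)(a_i)+O_p(\chi_N)}{Nm_\delta(1+o_p(1))}.
\]
The summands are i.i.d.\ and bounded, with mean $O(\delta^{\beta+\nu})$ and variance asymptotic to $\sigma^2(\beta)m_\delta$. This gives (i). Since $N\delta^\beta\to\infty$, Lindeberg's theorem gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For $\beta\le\beta_1$ and $\delta=\delta_N(L_N,L_N)$, we have $N\delta^{\beta+2\nu}\ge1$ and $\chi_N\le CN\delta^{\beta+\nu}$. So (i) follows from \eqref{rate}.

For (ii), let $\beta:=\beta_1$, $\delta:=\delta_N((\ln N)^{-1/3},1)\le1$ and $\gamma:=\epsilon\delta^\nu$, with $\epsilon$ a small constant. Let $u_i$ have distribution function $u^\beta$ on $(0,1)$. Let $u'_i$ have distribution function $\delta^\gamma u^{\beta-\gamma}$ for $u\le\delta$ and $u^\beta$ for $u>\delta$. The second law satisfies (G) with index $\beta-\gamma\ge\beta_0$ and $\kappa=\delta^\gamma\in[1/2,1]$, because for $u>\delta$
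\[
0\le u^\gamma-\delta^\gamma\le\gamma\ln(u/\delta)\le\epsilon u^\nu/\nu .
\]
The two laws differ only on $(0,\delta]$. In the variable $y=u/\delta$, their densities there are $\delta^\beta\beta y^{\beta-1}$ and $\delta^\beta(\beta-\gamma)y^{\beta-\gamma-1}$. Their Kullback--Leibler divergence is thus at most $C\gamma^2\delta^\beta$, and the densities differ by at most $C\gamma\delta^\beta y^{\beta_0-1}(1+|\ln y|)$.

Couple each pair $(u_i,u'_i)$ maximally, independently over $i$, and let $k$ be the number of unequal pairs. Since $\beta_0>1$,
\begin{equation}\label{couple}
\E k\le C\epsilon N\delta^{\beta+\nu},\qquad\E\sum_{i:\,u_i\ne u_i'}\Big(\frac1{u_i}+\frac1{u'_i}\Big)\le C\epsilon N\delta^{\beta+\nu-1}.
\end{equation}
By the definition of $\delta$, one of three equalities holds.

If $N\delta^{\beta+2\nu}=1$, take $B=I$. The divergence between the laws of $a$ and $a'$, and hence between those of the panels, is at most $C\epsilon^2$.

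In the other two cases, let $B$ be $B_l$ multiplied on the right by a permutation matrix which moves the unequal pairs to the end. This is allowed by (B). Apply Proposition~\ref{prop:two} conditionally on $(a,a')$. If $N\delta^{\beta+\nu}=N-T$, then $k\le N-T+1$ with probability at least $1-C\epsilon$. If $N^2\delta^{3\beta+3\nu-1}\ln N=1$, then by \eqref{couple} and Markov's inequality, with probability at least $0.9$ both vectors satisfy (M) and the right side of \eqref{TV} is at most $C\epsilon^3$.

In each case, for small $\epsilon$ and large $l$, the two laws of the panel are within total variation distance $1/2$. Their tail indices differ by $\gamma$. So under one of them, any estimator errs by at least $\gamma/2$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
(i) Put $\epsilon_N:=L_N(N^{1/3}+N-T+1)/N$, which tends to zero. Take $\delta_N:=1/\ln(1/\epsilon_N)$ in \eqref{rate}.

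(ii) Use the two laws from the preceding proof with $\beta=2$, $\delta=1$ and a fixed small $\epsilon$. By \eqref{couple} and the law of large numbers, $k\le2C\epsilon N\le N-T$ with probability tending to 1. Apply Proposition~\ref{prop:two}, with $l=l_N$ large enough.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barvinok, A. (2016). Concentration of the mixed discriminant of well-conditioned matrices. {\it Linear Algebra Appl.} 493, 120--133.
\item Beran, J., Sch\"utzner, M. and Ghosh, S. (2010). From short to long memory: aggregation and estimation. {\it Comput. Statist. Data Anal.} 54, 2432--2442.
\item Bondar, J.V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. {\it Z. Wahrsch. verw. Gebiete} 57, 103--128.
\item Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. {\it Ann. Statist.} 50, 1593--1617.
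\item Chatterjee, S. (2007). Stein's method for concentration inequalities. {\it Probab. Theory Related Fields} 138, 305--321.
\item Chevillon, G., Hecq, A. and Laurent, S. (2018). Generating univariate fractional integration within a large VAR(1). {\it J. Econometrics} 204, 54--65.
\item Goldie, C.M. and Smith, R.L. (1987). Slow variation with remainder: theory and applications. {\it Quart. J. Math.} 38, 45--71.
\item Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. {\it J. Econometrics} 14, 227--238.
\item Gurvits, L. (2006). The van der Waerden conjecture for mixed discriminants. {\it Adv. Math.} 200, 435--454. arXiv:math/0406420.
\item Gurvits, L. and Samorodnitsky, A. (2002). A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary. {\it Discrete Comput. Geom.} 27, 531--550.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
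\item Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2017). Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data. {\it J. Multivariate Anal.} 153, 121--135.
\item Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2020). Estimating long memory in panel random-coefficient AR(1) data. {\it J. Time Series Anal.} 41, 520--535. arXiv:1710.09735.
\item Liu, H., Aue, A. and Paul, D. (2015). On the Mar\v cenko--Pastur law for linear time series. {\it Ann. Statist.} 43, 675--712.
\item Namdari, J., Aue, A. and Paul, D. (2025). Spectral estimation for high-dimensional linear processes. arXiv:2504.10257.
\item Nguyen, H.H. and Vu, V.H. (2018). Normal vector of a random hyperplane. {\it Int. Math. Res. Not.} 2018, 1754--1778.
\item Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. {\it Econometrica} 86, 1465--1478.
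\item Robinson, P.M. (1978). Statistical inference for a random coefficient autoregressive model. {\it Scand. J. Statist.} 5, 163--168.
\item Schennach, S.M. (2018). Long memory via networking. {\it Econometrica} 86, 2221--2248.
\item Schneider, R. and Weil, W. (2008). {\it Stochastic and Integral Geometry}. Springer, Berlin.
\end{list}

\end{document}
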